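# The Price of Staying Lifted in Relational Kalman Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational Kalman filter over $n$ interchangeable objects stays exact and fast if the objects form a few *cohorts* whose members are always observed together. We ask what this restriction costs when we may choose whom to observe. For well-conditioned Gaussian models with unary atoms, we show that any schedule observing at most half of the objects per timestep can be replaced by one with $K\le\sqrt n$ cohorts. The new schedule observes an additional fraction $O(\log^3K/K)$ of the objects per timestep. It is at least as accurate for every linear query at every timestep, with errors about individuals averaged over the population. For large populations, an additional fraction $\Omega(1/K)$ is necessary in every such model in which an object's past helps to predict its next observation. Without the conditioning assumption, the worst-case price for population-level queries is $\Theta(1/\sqrt K)$, for randomized schedules evaluated in expectation. The upper bounds do not depend on the population size or the horizon.

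## 1 Introduction

The Kalman Filter [Kalman, 1960] tracks a linear Gaussian system at a cost cubic in the number of variables. The Lifted Relational Kalman Filter (LRKF) of [Choi *et al.*, 2011] makes this cost linear for populations of interchangeable objects. It uses the fact that variances depend on when an object was observed, and not on what was seen. However, objects observed at different times must be split apart. Every timestep can double the number of parts, so irregular observations quickly shatter the model. The established remedy is to merge parts approximately [Choi *et al.*, 2015; Gehrke *et al.*, 2020].

Often the observation times are ours to choose, as when we appraise houses, interview households or poll sensors. We can then divide the population into $K$ cohorts once and always observe whole cohorts. The filter remains exact and never has more than $K$ parts. On the other hand, we now have only $K$ observation histories to work with, where an unrestricted schedule has $n$. *How many more observations does a schedule with $K$ cohorts need in order to be as accurate as an arbitrary schedule?* We call this overhead, measured as a fraction of the population per timestep, the price of staying lifted.

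We study one population with unary atoms and global variables, and take $n\ge K^2$. Errors about individual objects are averaged over the population. We prove the following.

- For well-conditioned models and schedules that observe at most half of the objects per timestep, the price is $O(\log^3K/K)$. One deterministic schedule serves all linear queries over an infinite horizon (Theorem 5).
- In every well-conditioned model with memory, the worst-case price is $\Omega(1/K)$ as $K$ grows (Theorem 6).
- For arbitrary models and population-level queries, random cohorts achieve an expected price of $2/\sqrt K$ with no loss in expected error. This is optimal up to a constant in the worst case (Theorems 7 and 8).

The main idea is to let each cohort imitate one object of the given schedule at a time. We show that the imitated objects can be kept statistically representative at every timestep while only polylogarithmically many cohorts change whom they imitate.

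Section 2 defines the problem, and Section 3 reduces it to a matrix comparison. Section 4 gives the algorithm and the main theorem. Section 5 proves the lower bound, and Section 6 treats arbitrary models. Section 7 reviews earlier work and Section 8 concludes.

## 2 Model and Problem Definitions

### 2.1 Relational Gaussian Models

There are $n\ge2$ objects. The vector $X_t(a)$ collects the relational atoms of object $a$ at timestep $t$, and $W_t$ collects the global variables, such as a market index. A **Relational Gaussian Model (RGM)** consists of a prior, transition models, pairwise models and possibly some evidence that is always available. These are Gaussian potentials on at most two consecutive timesteps, and they are invariant under permutations of the objects. The potentials up to each time $t$ define a Gaussian distribution.

Each object also has a potential observation
$$O_t(a)=H_tX_t(a)+H'_tW_t+\text{noise}\ \in\mathbb R^r ,\qquad t\ge1.$$
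The noise is independent across objects and timesteps, with a positive definite covariance common to all objects. We see $O_t(a)$ only if we **visit** $a$ at time $t$. Control inputs do not affect variances, so we omit them.

### 2.2 Schedules and Cohorts

A **pattern** is a sequence $w\in\{0,1\}^{\mathbb N}$, where $w_t=1$ denotes a visit. A **schedule** $S$ assigns a pattern $w^a$ to each object. Its **rate** $p_t(S)$ is the fraction of objects visited at time $t$. It has **$K$ cohorts** if it uses at most $K$ distinct patterns.

For fixed vector dimensions, exact filtering with $K$ cohorts takes $O(n+K^3)$ operations per timestep. Indeed, the $K$ cohort averages and $W_t$ form an ordinary Kalman filter. The deviations from the cohort averages are independent of that filter and share one gain per cohort.

A **query** $q$ at time $t$ is a linear function of the states and potential observations up to $t$. This covers both filtering and smoothing. Its **error** is
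$$\mathrm{err}_t(q,S)=\operatorname*{avg}_{\pi}\ \mathrm{Var}(\pi q\mid\text{observations made by }S\text{ up to }t),$$
where $\pi$ ranges over the permutations of the objects. A query is **symmetric** if $\pi q=q$ for all $\pi$. Examples are a global variable and a change in a population average. The error of a symmetric query is its posterior variance. The error of a coordinate of $X_t(a)$ is its posterior variance averaged over the objects.

We say that $S'$ **dominates** $S$ if $\mathrm{err}_t(q,S')\le\mathrm{err}_t(q,S)$ for all $t$ and $q$.

### 2.3 The Deviation Chain

Fix $t$ and let $Y(a)=(O_1(a),\dots,O_t(a))$. By invariance, the covariance of $Y=(Y(a))_a$ before any visit is
$$(I-E)\otimes C+E\otimes B,\qquad E=\mathbf 1\mathbf 1^\top/n,\quad B,C\succ0 .$$
Here $C$ governs deviations from the population average, and $B$ governs the average. If the objects are independent given the global variables, then $B\succeq C$.

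The potentials split in the same way. The quadratic form at step $s$ is a sum, over objects, of one form in the deviations of $(X_{s-1}(a),X_s(a),O_s(a))$, plus a form in the averages and global variables. The single-object forms up to time $t$ define the **deviation chain** $x_0,(x_1,o_1),\dots,(x_t,o_t)$. Its precision matrix $M_t$ is block tridiagonal, and $(o_1,\dots,o_t)$ has covariance $C$.

The RGM is **$\kappa$-regular**, for $\kappa\ge2$, if in suitable coordinates for each $x_s$ all eigenvalues of all $M_t$ lie in $[1/\kappa,\kappa]$. This is what we mean by well-conditioned. It places no condition on the averages or the global variables.

With constant parameters and nondegenerate noise, regularity holds if the deviations have a stable transition matrix. It also holds for any transition matrix if pairwise potentials tie every atom to a global index or to the other objects. Rescaling $x_s$ absorbs the factor $n$ contributed by a potential over all pairs.

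## 3 Comparing Schedules

Let $G_t(w)$ be the covariance of $(o_1,\dots,o_t)\sim N(0,C)$ given the $o_s$ with $w_s=1$. Its rows and columns at visited times are zero. For a distribution $\mu$ on patterns, let $G_t(\mu)$ and $p_t(\mu)$ be the means of $G_t(w)$ and $w_t$. We identify a schedule with its empirical distribution.

The first lemma shows that $G_t(S)$ nearly determines all errors, however the objects are coupled.

**Lemma 1** *Fix $t$ and write $G=G_t(S)$. There are matrices $P^{\rm av}_S$ and $P^{\rm dev}_S$ such that every query satisfies*
$$\mathrm{err}_t(q,S)=v+n\,\bar c^\top P^{\rm av}_S\bar c+\sum_a(c_a-\bar c)^\top P^{\rm dev}_S(c_a-\bar c).\tag{1}$$
*Here $v\ge0$ and the vectors $c_a$, with average $\bar c$, do not depend on $S$. For a symmetric query all $c_a$ coincide. For $q=\sum_ac^\top Y(a)$ we have $c_a=c$ and $v=0$. Moreover:*

1. *$P^{\rm av}_S=f(G)$, where $f$ is monotone on $0\preceq G\preceq C$, and $f(G)^{-1}=G^{-1}-C^{-1}+B^{-1}$ for $G\succ0$.*
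2. *If $G\preceq(1-\beta)C$ with $\beta>0$, then $P^{\rm dev}_S\preceq\big(1+\frac1{\beta(n-1)}\big)G$.*
3. *If $G\succeq\gamma C$ with $\gamma>0$, then $P^{\rm dev}_S\succeq\big(1-\frac1{\gamma(n-1)}\big)G$.*
4. *If $B\succeq C$, then $P^{\rm dev}_S\succeq G$.*

The proof is in Appendix A. The second lemma shows that regularity makes $G_t(w)$ local in time.

**Lemma 2** *Let the RGM be $\kappa$-regular and put $\rho=1-\kappa^{-2}$. Then $G_t(w)=\sum_{\ell\ge0}\Gamma_\ell(t,w)$ with $\|\Gamma_\ell\|\le\rho^\ell$. Block row $s$ of $\Gamma_\ell(t,w)$ vanishes outside columns $s-\ell,\dots,s+\ell$, depends on $w$ only through $w_{s-\ell},\dots,w_{s+\ell}$, and is the same for all $t>s+\ell$. Also $\kappa^{-1}\Pi\preceq G_t(w)\preceq\kappa I$, where $\Pi$ projects onto the unvisited times.*

**Proof** Let $u$ index all coordinates of the deviation chain except the visited $o_s$. Their conditional covariance is $((M_t)_{uu})^{-1}$, whose eigenvalues lie in $[1/\kappa,\kappa]$. This gives the last claim.

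With $N=I-M_t/\kappa$ we have $\|N\|\le\rho$ and
$$((M_t)_{uu})^{-1}=\kappa^{-1}\sum_{\ell\ge0}(N_{uu})^\ell .$$
Let $\Gamma_\ell$ be the part of the $\ell$-th term indexed by the $o_s$, padded with zeros. As $N$ is block tridiagonal, an entry in block row $s$ is a sum over walks that stay within distance $\ell$ of $s$. Increasing $t$ changes only the last diagonal block among the existing blocks of $M_t$. The walks do not reach that block when $t>s+\ell$. ■

## 4 Algorithm and Main Result

### 4.1 Slow Rounding

Standard rounding matches $D$ statistics at one timestep using $K$ equal cohorts, up to an error of $O(D)$ cohorts. Rounding each timestep separately could reassign every cohort at every step, which would destroy the histories on which accuracy depends. The next lemma avoids this, even if the statistics at different timesteps are unrelated.

**Lemma 3** *Let $x\in\mathbb R^{\mathcal W}_{\ge0}$, with $\mathcal W$ finite, have integer sum $K\ge2$. Let $F_t:\mathbb R^{\mathcal W}\to\mathbb R^D$, $t\in\mathbb Z$, be linear maps with $D\ge1$. There are nonnegative real vectors $x_t$ and nonnegative integer vectors $z_t$, all of sum $K$, such that for every $t$*
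$$F_tx_t=F_tx,\qquad\|z_t-x_t\|_1\le3D,\qquad\|z_{t+1}-z_t\|_1\le26D\lceil\log_2K\rceil .$$

**Proof** Call a nonnegative vector $y$ of sum $K$ *valid* on a set of times if $F_ty=F_tx$ at those times. Suppose $y$ is valid on the open interval $(\tau-h,\tau+h)$, and let $g$ be a linear functional. To *round* $y$ is to take a vertex of the nonempty polytope
$$\{y':\lfloor y\rfloor\le y'\le\lceil y\rceil,\ \ y'\text{ valid on }(\tau-h,\tau+h),\ \ g(y')=g(y)\}.$$
There are $(2h-1)D+2\le3hD$ equations, so a vertex has at most $3hD$ fractional coordinates. We take $g=0$ unless stated otherwise.

Let $J=\lceil\log_2K\rceil$. For $h=2^J,\dots,2,1$ and $\tau\in h\mathbb Z$, we construct $x^h_\tau$, valid on $(\tau-h,\tau+h)$ and with at most $3hD$ fractional coordinates. Write $d_h=\sup_\tau\|x^h_{\tau+h}-x^h_\tau\|_1$. For $h=2^J$ we round $x$ on each interval, so $d_h\le2K\le2h$.

Now pass from $2h$ to $h$. If $\tau\in2h\mathbb Z$, round $x^{2h}_\tau$ on the shorter interval. Only fractional coordinates change, so the vector moves by at most $6hD$.

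Otherwise let $u=x^{2h}_{\tau-h}$ and $v=x^{2h}_{\tau+h}$. Both are valid on $(\tau-h,\tau+h)$, and hence so is $y=(u+v)/2$. Let $\mathcal I$ be the set of coordinates at which $u$ and $v$ are both integral. At most $12hD$ coordinates lie outside $\mathcal I$. Obtain $x^h_\tau=y'$ by rounding $y$ with
$$g(y')=\sum_{i\in\mathcal I}\operatorname{sign}(v_i-u_i)\,y'_i .$$
For $i\in\mathcal I$, the value $y'_i$ lies between $u_i$ and $v_i$. Therefore
$$\sum_{i\in\mathcal I}|y'_i-u_i|=g(y')-g(u)=g(y)-g(u)=\tfrac12\sum_{i\in\mathcal I}|v_i-u_i| .$$
Outside $\mathcal I$ we have $|y'_i-u_i|\le\frac12|v_i-u_i|+1$. Thus $\|y'-u\|_1\le d_{2h}/2+12hD$, and the same holds for $v$.

Together the two cases give $d_h\le d_{2h}/2+18hD$, that is,
$$\frac{d_h}{h}\le\frac{d_{2h}}{2h}+18D .$$
Hence $d_1\le2+18DJ$. Put $x_t=x^1_t$. Obtain $z_t$ by moving its at most $3D$ fractional coordinates to adjacent integers while preserving the sum. Then $\|z_{t+1}-z_t\|_1\le2+18DJ+6D\le26DJ$. ■

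### 4.2 Building the Cohorts

From now on, implied constants and the letter $c$ in bounds depend only on $\kappa$ and $r$.

By Lemma 2, the absolute entries in one block row of $\Gamma_\ell$ sum to at most $b_\ell=r^2(2\ell+1)\rho^\ell$. Choose $L=O(\log K)$ with $\sum_{\ell>L}b_\ell\le1/K$. The **features** of a pattern $w$ at time $s\ge1$ are:

- the bit $w_s$;
- the entries of block row $s$ of $\sum_{\ell\le L}\Gamma_\ell(t,w)$, for $t=s,\dots,s+L+1$.

Only $D=O(\log^2K)$ of them can be nonzero. By Lemma 2, they determine this truncated row for every $t\ge s$. Figure 1 gives the algorithm.

```
PROCEDURE Cohorts(μ, K)
  μ is a distribution on a finite list 𝒲 of patterns.
  1. Divide the objects into K cohorts of sizes ⌊n/K⌋ or ⌈n/K⌉.
  2. Let column w of F_s hold the features of w at time s
     (F_s = 0 for s ≤ 0).
  3. Apply Lemma 3 to x = Kμ, obtaining z_s.
  4. For s = 1, 2, ...
     (a) Give each cohort a guide in 𝒲, so that z_s(w) cohorts
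         have guide w. Change as few guides as possible.
     (b) Visit a cohort if and only if its guide has w_s = 1.
```
Figure 1: Construction of a schedule with $K$ cohorts.

The procedure never reads an observed value, and it looks only $O(K)$ steps ahead in the given patterns. Each rounding finds a vertex of a polytope with $|\mathcal W|$ variables and $O(KD)$ equations.

**Lemma 4** *Let the RGM be $\kappa$-regular, $K\ge2$ and $n\ge K^2$. The output $S'$ of* Cohorts$(\mu,K)$ *satisfies, for every $t$,*
$$|p_t(S')-p_t(\mu)|\le\eta,\qquad\|G_t(S')-G_t(\mu)\|\le\eta,\qquad\text{where }\eta=c\log^3K/K .$$

**Proof** Treating the cohorts as having weight exactly $1/K$ changes the weights by at most $K/n\le1/K$ in total. This changes the rate by at most $1/K$ and $G_t$ by at most $\kappa/K$. So assume equal weights. Since $w_t$ is a feature, the rate then differs from $p_t(\mu)$ by at most $3D/K$.

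By Lemma 3, at most $m=O(D\log K)$ guides change per timestep. Fix $s\le t$. We bound the sum of absolute entries in block row $s$ of $G_t(S')-G_t(\mu)$ in three steps.

First, replace the actual pattern of each cohort by its guide at time $s$. The two agree on $[s-\ell,s+\ell]$ for all but $2\ell m$ cohorts. By Lemma 2 the row changes by at most
$$\frac1K\sum_\ell2\ell m\cdot2b_\ell=O(m/K).$$
Second, replace the resulting distribution $z_s/K$ by $x_s/K$. This costs at most $(3D/K)\sum_\ell b_\ell=O(D/K)$.

Third, replace $x_s/K$ by $\mu$. These have equal features at time $s$, so only the terms $\ell>L$ contribute. This costs at most $2/K$.

The norm of a symmetric matrix is at most its largest absolute row sum, and $m=O(\log^3K)$. ■

We can now prove the main theorem.

**Theorem 5** *Let the RGM be $\kappa$-regular, $K\ge2$ and $n\ge K^2$. Let $S$ be any schedule with $p_t(S)\le1/2$ for all $t$.*

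*(a) Some schedule $S'$ with $K$ cohorts dominates $S$ and has $p_t(S')\le p_t(S)+c\log^3K/K$ for all $t$.*

*(b) Suppose also that $p_t(S)\ge p>0$ for all $t$, and that $K\ge K_0(\kappa,r,p)$. Then some schedule $S'$ with $K$ cohorts has $p_t(S')\le p_t(S)$ and*
$$\mathrm{err}_t(q,S')\le\Big(1+\frac{c\log^3K}{pK}\Big)\mathrm{err}_t(q,S)\quad\text{for all }t\text{ and }q.$$

**Proof** Write $G=G_t(S)$. By Lemma 2, $G\succeq I/(2\kappa)$ and $C\preceq\kappa I$. Hence $G\succeq\gamma C$ with $\gamma=1/(2\kappa^2)$. Take $\eta$ from Lemma 4 and put $\beta=2\kappa\eta+8\kappa^2/K$. Since $n-1\ge K^2/2$,
$$\eta I\preceq\beta G,\qquad\frac1{\beta(n-1)}\le\frac\beta2,\qquad\frac1{\gamma(n-1)}\le\frac\beta2 .\tag{2}$$
The pattern that always visits has $G_t(w)=0$. The pattern that never visits has $G_t(w)=C$.

(a) If $2\beta>1$, visit every object at every timestep. Otherwise, let $\mu$ give weight $1-2\beta$ to $S$ and weight $2\beta$ to always visiting. Let $S'=\text{Cohorts}(\mu,K)$. Its rate is at most $p_t(S)+2\beta+\eta$, and
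$$G_t(S')\preceq(1-2\beta)G+\eta I\preceq(1-\beta)G .$$
Lemma 1(1) gives $P^{\rm av}_{S'}\preceq P^{\rm av}_S$. Lemma 1(2), Lemma 1(3) and (2) give
$$P^{\rm dev}_{S'}\preceq(1+\beta/2)(1-\beta)G\preceq(1-\beta/2)G\preceq P^{\rm dev}_S .$$
Domination follows from (1).

(b) Put $\lambda=(2\beta+\eta)/p$, and choose $K_0$ so that $2\beta+\lambda\le1/2$. Let $\mu$ give weight $1-2\beta-\lambda$ to $S$, weight $2\beta$ to always visiting, and weight $\lambda$ to never visiting. The rate of $S'=\text{Cohorts}(\mu,K)$ is at most $(1-\lambda)p_t(S)+2\beta+\eta\le p_t(S)$. Also
$$G_t(S')\preceq(1-\beta-\lambda)G+\lambda C .$$
The right side is at most $(1-\beta)C$ and at most $(1+\lambda/\gamma)G$. As in (a), this gives $P^{\rm dev}_{S'}\preceq(1+O(\lambda))P^{\rm dev}_S$.

The right side is also at most $\bar G=(1-\lambda)G+\lambda C$. In coordinates where $C=I$, an eigenvalue $g\in[\gamma,1]$ of $G$ becomes $\bar g=(1-\lambda)g+\lambda$, and
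$$\frac1{\bar g}-1=\frac{(1-\lambda)(1-g)}{\bar g}\ge\frac{1-\lambda}{1+\lambda/\gamma}\Big(\frac1g-1\Big).$$
Lemma 1(1) now gives $P^{\rm av}_{S'}\preceq f(\bar G)\preceq(1+O(\lambda))P^{\rm av}_S$. Apply (1). ■

## 5 A Lower Bound for Every Model with Memory

Let $V_t(w)$ be the covariance of $o_t$ in the deviation chain, given the $o_s$ with $s<t$ and $w_s=1$. Write $V^+_t$ for the case in which all earlier times are visited, and $V^0_t$ for the case in which none is. The RGM has **memory** $\alpha>0$ if, for some $t_0$,
$$\tfrac1r\operatorname{tr}\big(V_t^+(V_t^0)^{-1}\big)\le1-\alpha\quad\text{for all }t\ge t_0 .$$
For $r=1$, this says that past observations explain a fraction $\alpha$ of the variance of the next one. A stationary scalar autoregression with nonzero coefficient, observed in noise, is an example.

**Theorem 6** *Every $\kappa$-regular RGM with memory $\alpha$ has a schedule $S$ with rates at most $1/2$ and the following property. If a schedule $S'$ with $K$ cohorts dominates $S$, and $p_t(S')\le p_t(S)+\delta$ for all $t$, then*
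$$\delta\ge\frac\alpha{2K}-\frac cn .$$

**Proof** Let $S$ visit each object $a\le n/2$ at all times $t\ge t_0+a$, and never visit the others. We may assume $\delta<1/2$. Then both schedules leave some object unvisited at each time, so $G_t(S)$ and $G_t(S')$ are positive definite. Domination gives $P^{\rm av}_{S'}\preceq P^{\rm av}_S$. Lemma 1(1) then gives $G_t(S')\preceq G_t(S)$.

The matrix $C^{-1}-C^{-1}G_t(w)C^{-1}$ is the inverse of the visited submatrix of $C$, padded with zeros. Its last diagonal block is $w_tV_t(w)^{-1}$. Define
$$\iota_t(w)=\frac{w_t}r\operatorname{tr}\big(V^+_tV_t(w)^{-1}\big)\in[0,w_t].$$
It follows that
$$\operatorname*{avg}_{S'}\iota_t\ge\operatorname*{avg}_S\iota_t .\tag{3}$$

Now $V_t(w)$ is the last diagonal block of $G_t(w)$ once $w_t$ is set to zero. By Lemma 2, an object visited at times $t-j,\dots,t$ has $\|V_t(w)-V_t^+\|=O(\rho^j)$ and $V_t(w)\succeq I/\kappa$. Hence $1-\iota_t(w)=O(\rho^j)$. The objects visited by $S$ start at distinct times, so the right side of (3) is at least $p_t(S)-O(1/n)$.

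Let $e_t$ be the fraction of objects that $S'$ visits for the first time at $t$. For $t\ge t_0$ these objects have $\iota_t\le1-\alpha$. The left side of (3) is therefore at most $p_t(S)+\delta-\alpha e_t$, and
$$e_t\le\frac{\delta+O(1/n)}\alpha .$$
For $t<t_0$ the same bound holds, since $e_t\le p_t(S')\le\delta$.

The members of a cohort have their first visit together. So this bound applies to the relative size of every cohort that is ever visited. At $t=t_0+n$, inequality (3) forces $p_t(S')\ge1/2-O(1/n)$. Thus $K(\delta+O(1/n))/\alpha\ge1/2-O(1/n)$, which gives the claim. ■

The proof uses domination only through (3), and a single filtering query can already force (3). Suppose $O_t(a)=X_t(a)+W_t+\text{noise}$, with independent scalar autoregressions $X(a)$ and independent market shocks $W_t$ that are published one timestep late. The posterior precision of $W_t$ is its prior precision plus $\sum_aw^a_t/V_t(w^a)$. So the lower bound holds in this model even if only the current shock matters.

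## 6 Models without Regularity

Random walks and permanent object effects are not regular. For such models we give a randomized construction that does not need to know the model. It combines copies of sampled objects with a small *panel* that is always visited.

**Theorem 7** *Let $K\ge2$ and $n\ge K^2$. For every schedule $S$ there is a random schedule $S'$ with $K$ cohorts such that $\mathbb E\,p_t(S')\le p_t(S)+2/\sqrt K$ for all $t$, and*
$$\mathbb E\,\mathrm{err}_t(q,S')\le\mathrm{err}_t(q,S)$$
*for every RGM, every $t$ and every symmetric query. If $B\succeq C$, this holds for every query.*

**Proof** Put $k=K-1$, $s=\lfloor n/(k+\sqrt k)\rfloor$, $b=n-ks$ and $\beta=b/n$. Then
$$b\ge s\sqrt k,\qquad\frac1{1+\sqrt k}\le\beta\le\frac1{1+\sqrt k}+\frac kn\le\frac2{\sqrt K}.$$
Draw objects $a_1,\dots,a_k$ independently and uniformly. Cohort $j$ has $s$ members and uses the pattern $w^{a_j}$. The remaining $b$ objects form the panel. The expected rate is $(1-\beta)p_t(S)+\beta$.

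Consider $q=\sum_ac^\top Y(a)$, and write $|e|_C^2=e^\top Ce$. Subtracting a linear estimator from $q$ leaves $\sum_ae_a^\top Y(a)$, where $e_a$ agrees with $c$ at the unvisited times of $a$ and is otherwise free. The error is the minimum over such $e_a$ of
$$n|\bar e|_B^2+\sum_a|e_a-\bar e|_C^2 .\tag{4}$$
Take a minimizer for $S$, and write its second term as $nV$. For $S'$, use $e_{a_j}$ on cohort $j$. On the panel, where there is no constraint, use
$$\bar e-\frac sb\sum_j(e_{a_j}-\bar e).$$
The average is still exactly $\bar e$, so the first term of (4) is unchanged. The vectors $e_{a_j}-\bar e$ are independent and centered. The second term therefore has expectation
$$(ks+ks^2/b)V\le(ks+b)V=nV .$$
Hence $\mathbb EP^{\rm av}_{S'}\preceq P^{\rm av}_S$, which settles symmetric queries.

Next, $G_t(S')\preceq(1-\beta)C$ always, and $\mathbb E\,G_t(S')=(1-\beta)G_t(S)$. Moreover $(1-\beta)/\beta^2\le k+\sqrt k\le n-1$. Lemma 1(2) gives
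$$\mathbb EP^{\rm dev}_{S'}\preceq\Big(1+\frac1{\beta(n-1)}\Big)(1-\beta)\,G_t(S)\preceq G_t(S).$$
If $B\succeq C$, Lemma 1(4) and (1) complete the proof. ■

The square root cannot be improved. The example below has $O(K^2)$ atoms, and its parameters depend on $K$ and $n$.

**Theorem 8** *For every $K$ there are $m,T=O(K)$ such that the following holds for every multiple $n$ of $m$. There are an RGM with $B\succeq C$, a global variable $\theta$, and a schedule $S$ of rate $1/2$ on $T$ timesteps, such that every random schedule $S'$ with $K$ cohorts and $\mathbb E\,\mathrm{err}_T(\theta,S')\le\mathrm{err}_T(\theta,S)$ has*
$$\mathbb E\,p_t(S')\ge\frac12+\frac1{40\sqrt K}\quad\text{for some }t\le T .$$

**Proof** Put $h=1/(10\sqrt K)$, and let $T$ be the least power of two with $T\ge100K$. Identify the timesteps with a vector space over $\mathbb F_2$. It has $m=2(T-1)\ge h^{-2}$ affine hyperplanes. Each contains half of the timesteps, and each timestep lies in half of them. Any two cover at least $3T/4$ timesteps.

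*The model.* All states are constant in time and independent a priori. The global variables are $\theta\sim N(0,1)$ and a bias $\nu_j\sim N(0,1/(4hn))$ for each hyperplane $j$. Each object has standard normal variables $\xi(a)$ and $\zeta_{j,t}(a)$ for $t\in j$. A visit at time $t$ returns, for each hyperplane $j\ni t$,
$$\frac2T\big(\theta+\nu_j+\xi(a)\big)+\sigma\Big(\zeta_{j,t}(a)-\operatorname*{avg}_{t'\in j}\zeta_{j,t'}(a)\Big)+N\Big(0,\frac1{2T}\Big).$$
The readings for hyperplane $j$ sum to
$$u_j(a)=\theta+\nu_j+\xi(a)+\varepsilon_j(a),\qquad\varepsilon_j(a)\sim N(0,1/4).$$
Their deviations from their average are independent of everything else.

Any proper subset of these readings becomes uninformative as $\sigma\to\infty$. Indeed, after division by $\sigma$ its covariance tends to a nonsingular matrix, and its covariances with $\theta$ and the $u_j(a)$ tend to zero. So in the limit we learn exactly those $u_j(a)$ for which $a$ is visited throughout $j$.

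For any schedule, define
$$\Phi=\frac5{4n}\Big(\frac1{\mathrm{err}_T(\theta)}-1\Big).$$
There are finitely many schedules, so we can fix $\sigma$ such that $\Phi$ is always within $h/8$ of its limit $\Phi_\infty$. By the Schur complement formula,
$$\Phi_\infty=\min_\nu\Big[5h|\nu|^2+\tfrac54\operatorname*{avg}_aI_a(\nu)\Big].\tag{5}$$
Here $I_a(\nu)$ is the quadratic form of the information that object $a$ supplies about the global variables, evaluated at $(1,\nu)$. There are three cases.

- If the pattern of $a$ contains no hyperplane, then $I_a=0$.
- If it contains only hyperplane $j$, then $I_a=\frac45(1+\nu_j)^2$.
- Otherwise $I_a\le1+4|\nu|^2$. This is the information in $\theta+\xi(a)$ and all the $\nu_j+\varepsilon_j(a)$, which determine every $u_j(a)$.

*The reference schedule.* Let $S$ use each hyperplane as the pattern of $n/m$ objects. Minimizing (5) coordinate by coordinate gives
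$$\Phi_\infty(S)=\frac1{1+1/(5hm)}\ge1-\frac h5 .$$

*Schedules with $K$ cohorts.* Let the time-averaged rate of $S'$ be $1/2+\delta$. Let $s_1$ and $s_2$ be the fractions of objects whose pattern contains exactly one hyperplane and at least two hyperplanes. Then $s_1/2+3s_2/4\le1/2+\delta$.

Objects of the first kind use at most $K$ hyperplanes. Set $\nu_j=-h$ on these and $\nu_j=0$ elsewhere, so that $|\nu|^2\le1/100$. Then (5) gives
$$\begin{aligned}\Phi_\infty(S')&\le\frac h{20}+(1-h)^2s_1+1.3\,s_2\\&\le\frac h{20}+(1-h)(1+2\delta-1.5\,s_2)+1.3\,s_2\ \le\ \frac h{20}+(1-h)(1+2\delta),\end{aligned}$$
where the last step uses $h\le1/10$.

By Jensen's inequality, the hypothesis on the errors implies $\mathbb E\,\Phi(S')\ge\Phi(S)$. Therefore
$$(1-h)(1+2\,\mathbb E\delta)\ge1-\frac h5-\frac h{20}-\frac h4=1-\frac h2 .$$
Hence $\mathbb E\delta\ge h/4$, and some timestep attains this average. ■

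## 7 Related Work

[Choi *et al.*, 2011] introduced RGMs and the LRKF, and identified unequal numbers of observations as the source of shattering. [Choi *et al.*, 2015] regroup shattered variables approximately, and [Gehrke *et al.*, 2020] do so for discrete temporal models. [Van den Broeck and Darwiche, 2013] approximate the evidence so that inference stays lifted. These methods take the evidence as given. We choose the evidence instead, and compute the exact posterior. The separation into averages and deviations is standard in mean-field control [Arabneydi and Mahajan, 2016].

Sensor scheduling, as in [Le Ny *et al.*, 2011], optimizes accuracy without limiting the number of distinct histories. Survey statisticians use cohorts under the name of rotation groups [Patterson, 1950; Degras, 2014]. Combining them with a permanent panel is the split panel design [Kish, 1987]. We know of no earlier bound that compares a fixed number of cohorts with all schedules, uniformly in the horizon.

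The usual tools for reducing the support of a design depend on the horizon $T$. Applied to the matrices of Lemma 1, Carathéodory's theorem [Pukelsheim, 1993] gives a number of cohorts polynomial in $T$. Independent sampling with matrix concentration [Tropp, 2012] gives $O(\delta^{-2}\log T)$ cohorts for overhead $\delta$ in regular models. Theorem 5 needs $O(\delta^{-1}\log^3(1/\delta))$ cohorts for any horizon, and Theorem 6 shows that the exponent is optimal.

Lemma 2 is the classical decay of inverses of band matrices [Demko *et al.*, 1984]. Rounding to a vertex goes back to [Beck and Fiala, 1981] and [Bárány and Grinberg, 1981]. The closest relative of Lemma 3 is the hierarchical rounding of [Gupta *et al.*, 2022], which maintains a balanced signing with logarithmic amortized recourse as single vectors arrive and depart. In Lemma 3 the whole constraint matrix may change at every step and the bound holds at every step, but lookahead is required.

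Theorem 7 combines Maurey's sampling argument [Pisier, 1981] with the difference estimator of survey sampling [Särndal *et al.*, 1992]. The masks in Theorem 8 are a Gaussian form of additive secret sharing.

## 8 Conclusion and Future Work

When observation times can be chosen, exact filtering can stay lifted indefinitely at a small cost in observations. For regular models with memory and rates at most one half, the worst-case price of $K$ cohorts is $1/K$ up to a factor $O(\log^3K)$. Over all models, the expected price for symmetric queries is $\Theta(1/\sqrt K)$.

Our results do not apply when observation times are imposed from outside. We also leave three questions open. The first is whether the logarithmic factors are needed. The second is the exact rate for a fixed irregular model, such as a random walk. The third is the price for binary atoms with pairwise dependences, such as the transitive social network model proposed by [Choi *et al.*, 2011].

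## A Proof of Lemma 1

Let $P=(P_{ab})$ be the posterior covariance of $Y$. Up to a constant, write $q=\sum_ac_a^\top Y(a)+q^\perp$ with $q^\perp$ independent of $Y$, and put $v=\mathrm{Var}(q^\perp)$. Permuting $q$ permutes the $c_a$ and preserves $v$. In particular, the $c_a$ coincide if $q$ is symmetric.

Averaging $P$ over permutations gives $E\otimes P^{\rm av}+(I-E)\otimes P^{\rm dev}$, where
$$P^{\rm av}=\frac1n\sum_{a,b}P_{ab},\qquad P^{\rm dev}=\frac1{n-1}\Big(\sum_aP_{aa}-P^{\rm av}\Big).$$
This proves (1).

The precision of $Y$ is $I\otimes C^{-1}-E\otimes\Delta$, with $\Delta=C^{-1}-B^{-1}$. The matrix $P$ is the inverse of its submatrix on the unvisited coordinates, padded with zeros. Likewise $G_a=G_t(w^a)$ is the padded inverse of a submatrix of $C^{-1}$, so $G_aC^{-1}G_a=G_a$. The Woodbury identity gives
$$P_{ab}=\mathbb 1[a=b]\,G_a+\frac1nG_aZG_b,\qquad Z=(I-\Delta G)^{-1}\Delta .$$
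Since $\Delta\prec C^{-1}$, the symmetric matrix $Z$ is defined and continuous on all of $0\preceq G\preceq C$. Summing the blocks yields
$$P^{\rm av}=f(G):=G+GZG,\qquad P^{\rm dev}=G+\frac1{n-1}\operatorname*{avg}_a\,(G_a-G)Z(G_a-G).\tag{6}$$
For $G\succ0$ we have $f(G)=(G^{-1}-\Delta)^{-1}$, which is monotone. Continuity gives (1) of the list.

For $0\prec G\prec C$, we have
$$0\preceq f(G)\preceq(G^{-1}-C^{-1})^{-1}=G+G(C-G)^{-1}G .$$
Hence $-G^{-1}\preceq Z\preceq(C-G)^{-1}$. If $B\succeq C$, then $\Delta\succeq0$, so $f(G)\succeq G$ and $Z\succeq0$. By continuity, we obtain

- $Z\preceq C^{-1}/\beta$ under the hypothesis of item 2;
- $Z\succeq-C^{-1}/\gamma$ under the hypothesis of item 3;
- $Z\succeq0$ under the hypothesis of item 4.

Finally,
$$\operatorname*{avg}_a\,(G_a-G)C^{-1}(G_a-G)=G-GC^{-1}G\preceq G .$$
Substituting these bounds into (6) proves items 2 to 4. ■

## References

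[Arabneydi and Mahajan, 2016] J. Arabneydi and A. Mahajan. Linear quadratic mean field teams: Optimal and approximately optimal decentralized solutions. arXiv:1609.00056, 2016.

[Bárány and Grinberg, 1981] I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications*, 41:1–9, 1981.

[Beck and Fiala, 1981] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[Choi *et al.*, 2011] J. Choi, A. Guzman-Rivera, and E. Amir. Lifted relational Kalman filtering. In *IJCAI*, 2011.

[Choi *et al.*, 2015] J. Choi, E. Amir, T. Xu, and A. J. Valocchi. Learning relational Kalman filtering. In *AAAI*, 2015.

[Degras, 2014] D. Degras. Rotation sampling for functional data. *Statistica Sinica*, 24, 2014. arXiv:1204.4494.

[Demko *et al.*, 1984] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

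[Gehrke *et al.*, 2020] M. Gehrke, R. Möller, and T. Braun. Taming reasoning in temporal probabilistic relational models. In *ECAI*, 2020. arXiv:1911.07040.

[Gupta *et al.*, 2022] A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar, and S. Singla. Online discrepancy with recourse for vectors and graphs. In *SODA*, 2022. arXiv:2111.06308.

[Kalman, 1960] R. E. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 82:35–45, 1960.

[Kish, 1987] L. Kish. *Statistical Design for Research*. Wiley, 1987.

[Le Ny *et al.*, 2011] J. Le Ny, E. Feron, and M. A. Dahleh. Scheduling continuous-time Kalman filters. *IEEE Transactions on Automatic Control*, 56(6), 2011.

[Patterson, 1950] H. D. Patterson. Sampling on successive occasions with partial replacement of units. *Journal of the Royal Statistical Society B*, 12:241–255, 1950.

[Pisier, 1981] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

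[Pukelsheim, 1993] F. Pukelsheim. *Optimal Design of Experiments*. Wiley, 1993.

[Särndal *et al.*, 1992] C.-E. Särndal, B. Swensson, and J. Wretman. *Model Assisted Survey Sampling*. Springer, 1992.

[Tropp, 2012] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[Van den Broeck and Darwiche, 2013] G. Van den Broeck and A. Darwiche. On the complexity and approximation of binary evidence in lifted inference. In *NIPS*, 2013.
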